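# Limits of categorical approximations for calibrating spatial individual-based epidemic models

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Categorical Approximate Likelihood (CAL) of Rimella et al. (2025) makes individual-based epidemic models cheap to fit. Its maximizer is consistent when the population size $N$ grows with the model and the time horizon fixed. We show how far this guarantee deteriorates once the epidemic has time to travel. We study a monotone SIS model on a line of large communities, seeded in one community, with no environmental infection and with tests that can err in both directions. Suppose first that the contact kernel is Gaussian, each community is supercritical, $(\log N)^7\ll T\le N^{o(1)}$ for the horizon $T$, and the line has $N^{o(1)}$ communities, enough to contain the outbreak. We prove that the maximum CAL estimator then underestimates the transmission rate by $(c^\star+o(1))/(\log N)^2$, with an explicit $c^\star>0$, whereas an elementary estimator has error $N^{-1/2+o(1)}$. For power-law kernels with exponent above two, sufficiently many communities and $\log N\ll T\le N^{o(1)}$, the estimated reproduction number is at most $1+o(1)$, whatever its true value. Both failures occur because the CAL filter sustains an epidemic of its own in communities where nobody is infected.

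## 1 Introduction

Individual-based models describe the disease state of every member of a population, and summing over these states makes their likelihoods expensive. Rimella et al. (2025) avoid the sum by keeping one probability vector per individual and computing the force of infection from those vectors. They call the result the Categorical Approximate Likelihood (CAL) and prove that its maximizer is consistent in the large population limit over a fixed horizon. They attribute its success to the decoupling of individuals, and name small households as a setting where they expect it to fail.

Much of the appeal of the CAL lies in spatial models, where an outbreak starts in one place and moves outwards. It is natural to hope that the method stays accurate there if every individual has many contacts. We show that this hope is unfounded, even when each individual mixes uniformly with $N^{1-o(1)}$ others and the horizon is only polylogarithmic in $N$.

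Our contributions concern a monotone SIS model on a line of communities, with imperfect tests and no environmental infection. Section 4 gives the full conditions. **(1)** For light-tailed kernels and $(\log N)^7\ll T\le N^{o(1)}$, we find the leading term of the error of the maximum CAL estimator. It is negative and of order $(\log N)^{-2}$. **(2)** In the same regime, an error of at least this order remains when the recovery rate, the test probabilities and the initial prevalence are also estimated. **(3)** For power-law kernels with exponent above two on a sufficiently long line, the estimator is inconsistent at every supercritical parameter value. **(4)** In both regimes a moment estimator converges at a polynomial rate, so the loss is caused by the approximation.

The rest of this section gives an example and reviews earlier work. Sections 2 and 3 define the model and the CAL. Section 4 states the results and outlines the proof, and Section 5 discusses their scope. Complete proofs are in the appendices.

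### 1.1 Motivating example

Suppose that a test result $y$ has probability $g_0(y)>0$ for a susceptible and $g_1(y)>0$ for an infective. Take a susceptible individual to whom the filter assigns a small infection probability $p$. Bayes' rule changes $p$ to about $p\,g_1(y)/g_0(y)$, whose mean is
$$\sum_y g_0(y)\,p\,\frac{g_1(y)}{g_0(y)}=p .$$
To first order, false positives restore all the probability that negative tests remove. The force of infection in the CAL is an average over many individuals, so it grows from small values as though there were no data. A negligible probability of infection can therefore grow into a macroscopic fitted prevalence in a healthy community. We call this a *phantom epidemic*. Lemma 8 makes the calculation rigorous.

A real epidemic needs at least one infective to invade a community. The phantom epidemic needs only a positive number, so it travels faster. The estimator compensates by lowering the transmission rate.

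### 1.2 Related work

The closest results are the fixed-horizon consistency theorems of Rimella et al. (2025) for the CAL and of Whitehouse et al. (2023) for Poisson approximate likelihoods. Time-uniform error bounds for other factorized filters rely on mixing conditions (Boyen and Koller, 1998; Rebeschini and van Handel, 2015; Rimella and Whiteley, 2022). Such conditions fail ahead of an epidemic front, where the susceptible state is almost absorbing. King et al. (2015) document errors caused by fitting deterministic models to stochastic outbreaks. We know of no earlier theorem on the bias of a filtering-based approximate likelihood for a travelling epidemic.

The gap between deterministic and stochastic invasion speeds is well known. Mollison (1972) studied it for heavy-tailed contacts, and Mollison (1991) pointed out that deterministic models propagate minute fractions of an individual, his "atto-foxes"; see also Snyder (2003). Brunet and Derrida (1997) predicted that a local population size $K$ slows a front by order $(\log K)^{-2}$. Bérard and Gouéré (2010) proved this for branching-selection systems, and Mueller et al. (2011) proved it for the noisy KPP equation.

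We do not claim the speed correction as new, although we prove the version we need. Our upper bound on the epidemic uses killing at a moving boundary, as in Mueller et al. (2011), and our lower bounds use damped-sine subsolutions of the kind found in Weinberger (1982). The new part is statistical. The CAL filter is corrected by individual-level data at every step, and we show that it nevertheless travels at the deterministic speed. We then locate the global maximizer of the resulting likelihood.

## 2 Individual-based compartmental model

### 2.1 Notation

Limits are taken as the community size $K$ tends to infinity, and "whp" means with probability tending to one. Positive constants $c,C$ depend only on the fixed ingredients of the model and may change between occurrences. Inequalities are asserted for large $K$. We write $[T]=\{1,\dots,T\}$ and $(\kappa*h)(\xi)=\sum_j\kappa(j)h(\xi-j)$, and use $\wedge,\vee$ for coordinatewise minimum and maximum.

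### 2.2 Model

There is a community of $K$ individuals at each $z\in\mathbb L=\{-L,\dots,L\}$, so $N=K(2L+1)$. Individual $n$ has state $x_{n,t}\in\{0,1\}$, where $1$ means infective. Let $u_{z,t}$ be the infective fraction of community $z$, with $u_{z,t}=0$ for $z\notin\mathbb L$.

**Latent dynamics.** At time $0$, the members of community $0$ are independently infective with a fixed probability $p_0\in(0,1]$, and everyone else is susceptible. Given the state at time $t-1$, individuals move independently. An infective stays infective with probability $s=e^{-\gamma}\in(0,1)$. A susceptible in community $z$ becomes infective with probability
$$A_{z,t}=1-\exp\{-\beta^\star(\kappa*u_{t-1})(z)\},$$
where $\kappa$ is a symmetric probability mass function on $\mathbb Z$. We put $A_{z,0}=p_0\mathbb I(z=0)$. The reproduction number is $\beta^\star/(1-s)$.

**Observations.** Given all the states, the observations $y_{n,t}$, $t\in[T]$, are independent with laws $g_{x_{n,t}}$ on a finite set. For $p\in[0,1]$ we write $g_p=(1-p)g_0+pg_1$.

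### 2.3 Motivating example

Take $\kappa(j)\propto e^{-j^2/(2\phi^2)}$ and the outcomes "unreported", "negative" and "positive". This is Model 2 of Rimella et al. (2025) with equal community sizes, no covariate effects and no environmental infection. The centroids are $z/(2L+1)$, the bandwidth is $\phi/(2L+1)$, and a normalizing constant is absorbed into $\beta^\star$. Their interaction function is then bounded by $O(L)$, which may be polylogarithmic in $N$ in Theorem 1.

## 3 CAL: Categorical Approximate Likelihood

### 3.1 Approximate filtering algorithm

Fix a candidate rate $\beta$ and a candidate initial probability $q$. For $n$ in community $z$, set $\pi_{n,0}=a_{z,0}=q\mathbb I(z=0)$. Let $m_{z,t}$ be the average of $\pi_{n,t}$ over community $z$, with $m_{z,t}=0$ for $z\notin\mathbb L$. For this model, Algorithm 1 of Rimella et al. (2025) reads
$$a_{z,t}=1-\exp\{-\beta(\kappa*m_{t-1})(z)\},$$
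$$p_{n,t}=a_{z,t}+(s-a_{z,t})\pi_{n,t-1},\qquad \pi_{n,t}=\frac{p_{n,t}\,g_1(y_{n,t})}{g_{p_{n,t}}(y_{n,t})}.\tag{1}$$
The log-CAL is
$$\ell(\beta,q)=\sum_{t\in[T]}\sum_{n\in[N]}\log g_{p_{n,t}}(y_{n,t}).$$
Let $(\hat\beta,\hat q)$ maximize $\ell$ over $[0,\bar\beta]\times\mathcal Q$, where $\mathcal Q$ is any nonempty closed subset of $[1/K,1]$. The initial probability may thus be known, misspecified or estimated.

### 3.2 The one-individual model

A *force sequence* is an element $a\in[0,1]\times[0,s]^T$. Let $P_a$ be the law of a single individual with initial infection probability $a_0$ and infection probabilities $a_1,\dots,a_T$, and let $E_a$ be its expectation. Recursion (1) with forces $a$ gives the exact predictor $p_t^a$ and filter $\pi_t^a$ of this hidden Markov model, as functions of $y_{1:T}$.

Community $z$ experiences the sequence $A_z=(A_{z,t})_t$, while the CAL assumes $a_z=(a_{z,t})_t$. We measure the mismatch by
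$$d_{z,t}(\beta,q)=E_{A_z}\,k\big(p_t^{A_z},p_t^{a_z}\big),\qquad k(p,p')=\mathrm{KL}(g_p\|g_{p'}),\qquad \mathcal D=\sum_{z\in\mathbb L}\sum_{t\in[T]}d_{z,t}.$$
The realized sequences $A_z$ and $a_z$ are held fixed inside the expectation.

## 4 Bias of the maximum CAL estimator

### 4.1 Notation, definitions and assumptions

For light-tailed kernels, define
$$\Lambda_\beta(\lambda)=\log\Big(s+\beta\sum_j\kappa(j)e^{\lambda j}\Big),\qquad v(\beta)=\inf_{\lambda>0}\frac{\Lambda_\beta(\lambda)}{\lambda}.$$
Here $v(\beta)$ is the spreading speed of the linearized deterministic epidemic.

Assumption 1 says that tests are informative but never conclusive. Assumption 2 makes the dynamics monotone, and holds when the time step is short. Assumption 3 asks for light tails and for each community to be supercritical on its own.

**Assumption 1.** The laws $g_0$ and $g_1$ are distinct and strictly positive.

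**Assumption 2.** We have $0<\beta^\star<\bar\beta$ and $1-e^{-\bar\beta}\le s$.

**Assumption 3.** We have $\kappa(j)\le Ce^{-cj^2}$, $\kappa(1)>0$ and $s+\beta^\star\kappa(0)>1$. The infimum defining $v(\beta^\star)$ is attained.

Attainment is automatic when $\kappa$ has infinite support. When the largest point of the support is $j$, it holds if $\beta^\star\kappa(j)<1$.

The function $\lambda\Lambda_\beta'-\Lambda_\beta$ has positive derivative in $\lambda>0$. For $\beta$ near $\beta^\star$, the minimizer $\lambda_\beta$ is therefore unique and smooth in $\beta$, and $v(\beta)=\Lambda_\beta'(\lambda_\beta)>0$. Put $\lambda^\star=\lambda_{\beta^\star}$, $v^\star=v(\beta^\star)$ and
$$\chi=\frac{\pi^2}{2}\lambda^\star\Lambda_{\beta^\star}''(\lambda^\star),\qquad c^\star=\frac{\chi}{v'(\beta^\star)}=\frac{\pi^2(\lambda^\star)^2\Lambda_{\beta^\star}''(\lambda^\star)\,\beta^\star}{2(1-se^{-\lambda^\star v^\star})}>0 .$$

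### 4.2 Main theorems and outline of the proof

**Theorem 1.** *Let Assumptions 1–3 hold. Suppose that $T/(\log K)^7\to\infty$ and $(v^\star+1)T\le L\le K^{o(1)}$. Then*
$$(\log N)^2\,(\hat\beta-\beta^\star)\longrightarrow-c^\star\quad\text{in probability.}$$

For example, $\beta^\star=0.2$, $\gamma=0.1$ and $\kappa=(\frac14,\frac12,\frac14)$ give $\lambda^\star\approx1.30$ and $c^\star/\beta^\star\approx4.9$.

The next result shows that estimating the other parameters does not restore a faster rate.

**Corollary 2.** *In the setting of Theorem 1, let $\theta=(\beta,s,g_0,g_1)$ have true value $\theta^\star$. Let $\Theta$ be any parameter set containing the points obtained from $\theta^\star$ by varying $\beta$ in $[0,\bar\beta]$. There is $c>0$ such that, whp, every maximizer $(\hat\theta,\hat q)$ of the CAL over $\Theta\times\mathcal Q$ satisfies $\|\hat\theta-\theta^\star\|\ge c(\log N)^{-2}$.*

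With heavy tails, consistency itself is lost whenever the true reproduction number exceeds one.

**Theorem 3.** *Let Assumptions 1–2 hold, and let $c(1+|j|)^{-\alpha}\le\kappa(j)\le C(1+|j|)^{-\alpha}$ with $\alpha>2$. Suppose that $L=\lceil K^b\rceil$ for a fixed $b>1/(\alpha-2)$, that $T/\log K\to\infty$, and that $T\le K^{o(1)}$. Then, for every $\varepsilon>0$,*
$$\mathbb P\big(\hat\beta/(1-s)\ge1+\varepsilon\big)\longrightarrow0 .$$

The data support much better estimates.

**Proposition 4.** *In the setting of either theorem, some estimator $\tilde\beta$ based on the first two time steps satisfies $\tilde\beta-\beta^\star=O_{\mathbb P}(K^{-1/2})$. In the setting of Theorem 1 this rate is $N^{-1/2+o(1)}$.*

We now outline the proof of Theorem 1, writing $\Delta=(\log K)^{-2}$.

**Contrast function.** A law of large numbers, uniform over force sequences, reduces maximizing $\ell$ to minimizing $\mathcal D$. It requires no stability of the filter.

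**Two fronts.** The epidemic advances at speed $v^\star-(\chi+o(1))\Delta$. The filter with parameter $\beta$ advances at speed at least $v(\beta)-o(\Delta)$, regardless of where the infectives are. The two speeds agree to this order at $\beta^\circ=\beta^\star-c^\star\Delta$.

**Location of the maximizer.** If $\beta\ge\beta^\circ+\varepsilon\Delta$, the phantom epidemic covers at least $c\varepsilon\Delta T^2$ healthy community-time pairs, each at a constant cost. Using a rate near $\beta^\circ$ costs only $O(\Delta^2T^2)$ behind the fronts, so the larger rates are rejected. Below $\beta^\circ$ the filter underpredicts infection outside a thin interface, and monotonicity shows that lowering $\beta$ further worsens the fit.

## 5 Discussion, limitations and future work

Our results are compatible with the theorem of Rimella et al. (2025), which fixes the model and the horizon. They limit its extensions to travelling epidemics. For the family in Theorem 1, no rate faster than $(\log N)^{-2}$ is possible, and for the family in Theorem 3, consistency fails.

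The proofs use monotone SIS dynamics in one spatial dimension. We have not optimized the exponent $7$, and Theorem 1 gives no bound on the remainder at a given population size. False positives are essential to Lemma 8. Our results therefore do not cover the foot-and-mouth analysis of Rimella et al. (2025), which excludes misreporting. Nor do they cover a fixed positive environmental infection rate, under which every large community is seeded at once.

One could try to remove the bias by setting the filter's force of infection to zero below a level of order $1/K$, while still allowing for unexpected introductions. Whether such a modification attains a polynomial rate is open.

## A Preliminaries

This appendix uses only Assumptions 1–2, $T\le K^{o(1)}$ and $L\le K^C$. In all the appendices,
$$\Delta=(\log K)^{-2},\qquad\delta=(\log K)^{-3},\qquad H=\lceil(\log K)^3\rceil .$$

### A.1 Monotonicity and forgetting

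Let $\varrho=g_1/g_0$ and choose $M$ with $1/M\le\varrho\le M$. For $t\ge1$, recursion (1) gives
$$a_t\le p_t^a\le s,\qquad p_t^a/M\le\pi_t^a\le Mp_t^a,\qquad 1-\pi_t^a\ge(1-s)/M.\tag{2}$$
In particular,
$$m_{z,t}\ge c\beta(\kappa*m_{t-1})(z),\qquad z\in\mathbb L.\tag{3}$$

We construct each individual from independent uniform variables $U_t,U_t'$. Set $x_t=1$ when $U_t$ is at most the relevant threshold, which is $s$ if $t\ge1$ and $x_{t-1}=1$, and $A_t$ otherwise. Order the outcomes by $\varrho$, and let $y_t$ be the $U_t'$-quantile of $g_{x_t}$. Since $A_t\le s$ for $t\ge1$, and $g_1$ stochastically dominates $g_0$ in this order, both $x_t$ and $\varrho(y_t)$ are nondecreasing in the force sequence $A$.

**Lemma 5.** *The functions $p_t^a,\pi_t^a$ are nondecreasing in each $a_r$ and each $\varrho(y_r)$. For fixed data, $a_{z,t}$ and $m_{z,t}$ are nondecreasing in $\beta$ and $q$. Both $E_A\pi_t^a$ and $P_A(x_t=1)$ lie between $P_{A\wedge a}(x_t=1)$ and $P_{A\vee a}(x_t=1)$.*

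*Proof.* The maps $(a,\pi)\mapsto a+(s-a)\pi$, for $a\le s$, and $(p,\varrho)\mapsto p\varrho/(1-p+p\varrho)$ are nondecreasing in both arguments. The first two claims follow by induction. By the construction above, $E_A\pi_t^a$ is nondecreasing in both $A$ and $a$. The last claim follows from $E_a\pi_t^a=P_a(x_t=1)$. ∎

**Lemma 6.** *Fix $\underline a>0$. If $a_r,a_r'\in[\underline a,s]$ for $t-J<r\le t$, where $1\le J\le t$, then for all observations*
$$|p_t^a-p_t^{a'}|\le C\max_{t-J<r\le t}|a_r-a_r'|+Ce^{-cJ},$$
*with constants depending on $\underline a$.*

*Proof.* Correction adds $\log\varrho(y)$ to the log-odds. Prediction maps the log-odds $\zeta$ to
$$\log\frac{a+se^\zeta}{1-a+(1-s)e^\zeta}.$$
The derivative in $a$ is bounded. The derivative in $\zeta$ is a difference of two logistic functions whose arguments differ by a bounded nonnegative amount, so it lies in $[0,1-c]$. By (2), the log-odds are bounded after the first prediction in the window. Summing a geometric series gives the claim. ∎

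### A.2 The contrast function

**Lemma 7.** *Whp, simultaneously for all $z,t,\beta,q$,*
$$|u_{z,t}-P_{A_z}(x_t=1)|\le K^{-1/3},\qquad|m_{z,t}-E_{A_z}\pi_t^{a_z}|\le K^{-1/3},$$
$$|\ell(\beta,q)/K+\mathcal D(\beta,q)-\mathcal E|\le|\mathbb L|K^{-1/3},$$
*where the random variable $\mathcal E$ does not depend on $(\beta,q)$.*

*Proof.* Fix deterministic sequences $A,a$, and generate every member of a community from its own uniforms with forces $A$. The quantities $x_t$, $\pi_t^a$ and $\sum_t\log g_{p_t^a}(y_t)$ are then i.i.d. across individuals and bounded by $CT$. They are $e^{CT}$-Lipschitz in $a$.

Restrict $A$ and $a$ to a grid of mesh $h=e^{-CT}/K$, which has $\exp(K^{o(1)})$ points. By Hoeffding's inequality, each empirical mean is within $K^{-2/5}$ of its expectation, except with probability $2\exp(-cK^{1/5}/T^2)$. The same holds for the indicator that $U_t\in[A_t,A_t+h]$ for some $t$. A union bound covers all grid points, times and communities.

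Rounding an arbitrary $A$ down to the grid changes only the paths counted by that indicator, whose mean is at most $(T+1)h$. Rounding $a$ changes each quantity by at most $1/K$. All deviations are therefore $O(TK^{-2/5})$, uniformly in $A$ and $a$, and we may substitute the random sequences $A_z,a_z$.

Finally, under $P_A$ the conditional law of $y_t$ given $y_{1:t-1}$ is $g_{p_t^A}$. Hence
$$E_A\log g_{p_t^a}(y_t)=E_A\log g_{p_t^A}(y_t)-E_Ak(p_t^A,p_t^a).$$
Summing the first term on the right over $z$ and $t$ defines $\mathcal E$. ∎

By Assumption 1,
$$k(p,p)=\partial_2k(p,p)=0,\qquad\partial_2^2k(p,p')=\sum_yg_p(y)\frac{(g_1(y)-g_0(y))^2}{g_{p'}(y)^2}\in[c,C].\tag{4}$$
Thus $k(p,p')$ is comparable to $(p-p')^2$. Combine this with (2), Lemma 7 and $E_Ap_t^A=P_A(x_t=1)$. For every fixed $c_0>0$ there is $c_1>0$ such that, whp,
$$0\le d_{z,t}\le C(u_{z,t}+m_{z,t}+K^{-1/3}),\qquad d_{z,t}\ge c_1\ \text{ if }u_{z,t}=0\text{ and }m_{z,t}\ge c_0.\tag{5}$$

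### A.3 Growth of the filter

Let $J_K=\lceil3\gamma^{-1}\log\log K\rceil$. Then $s^{J_K}\le\delta$ and $M^{J_K}\le(\log K)^C$.

**Lemma 8.** *Whp, for all $\beta,q$, $z\in\mathbb L$, $h\in(0,1)$, $1\le J\le J_K$ and $J\le t\le T$,*
$$m_{z,t}\ge\big(1-3JM^Jh-K^{-1/3}\big)\sum_{j=0}^{J-1}s^j\min\{\beta(\kappa*m_{t-1-j})(z),h\}.\tag{6}$$

*Proof.* The mean of $\varrho$ is $1$ under $g_0$ and $\sum_yg_1(y)^2/g_0(y)\ge1$ under $g_1$. Condition on all the latent states. By Hoeffding's inequality and a union bound, whp
$$\frac1K\sum_{n\text{ in community }z}\ \prod_{r=t-j}^t\varrho(y_{n,r})\ge1-K^{-1/3}\tag{7}$$
for all $z,t$ and $0\le j<J_K\wedge t$. This event does not involve $\beta$ or $q$.

By Lemma 5, we can only decrease $\pi_{n,t}$ by setting $\pi_{n,t-J}=0$ and replacing the later forces by $a_r'=a_{z,r}\wedge h$. The result is the posterior probability of infection for a chain started susceptible at time $t-J$. By Bayes' rule it equals
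$$\frac{E\big[x_t\prod_{t-J<r\le t}\varrho(y_{n,r})^{x_r}\big]}{E\big[\prod_{t-J<r\le t}\varrho(y_{n,r})^{x_r}\big]},$$
where $E$ averages over that chain with the data fixed. The denominator is at most $1+JM^Jh$. In the numerator, keep only the paths that are first infected at some time $t-j$ and then stay infective. This gives
$$\pi_{n,t}\ge\frac{(1-h)^J}{1+JM^Jh}\sum_{j=0}^{J-1}a_{t-j}'\,s^j\prod_{r=t-j}^t\varrho(y_{n,r}).$$
Average over $n$ and apply (7). The inequality $(1-e^{-\eta})\wedge h\ge(1-h)(\eta\wedge h)$, for $\eta\ge0$, finishes the proof. ∎

Suppose that $s+\beta\sum_{|j|\le R_0}\kappa(j)>1$ for a fixed $R_0\ge0$. In (6), take a large constant $J=J_0$ and then a small constant $h$. We obtain constants $\rho>1$ and $c_0>0$ such that
$$m_{z,t}\ge\rho\min\Big\{c_0,\min_{|z'-z|\le R_0,\ 1\le j\le J_0}m_{z',t-j}\Big\},\qquad t\ge J_0.\tag{8}$$
Under Assumption 3, this holds with $R_0=0$, uniformly for $\beta$ near $\beta^\star$.

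## B The epidemic front and the filter front

We now assume the conditions of Theorem 1. Fix $\iota\in(0,\chi/4)$ and define $w_\pm$ and $\beta_1$ by
$$w_\pm=v^\star-\chi\Delta\pm\iota\Delta,\qquad v(\beta_1)=w_- .$$
The constants $c,C$ will not depend on $\iota$.

Put $R=\lceil(\log K)^{2/3}\rceil$. For every fixed $\lambda$, the tail $\sum_{|j|>R}\kappa(j)e^{\lambda|j|}$ is smaller than every negative power of $K$.

Let $Q_\beta h=sh+\beta\kappa*h$. For $h\ge0$ we have $\kappa*h\ge\kappa(0)h$, so for small $\varepsilon\ge0$,
$$(1-\varepsilon)Q_\beta h\ge Q_{\beta-C\varepsilon}h.\tag{9}$$

### B.1 Travelling profiles

**Lemma 9.** *For $b$ near $\beta^\star$ and small $\omega>0$, there are numbers*
$$\lambda=\lambda_b+O(\omega^2),\qquad w=v(b)-\frac{\Lambda_b''(\lambda_b)}{2\lambda_b}\omega^2+O(\omega^3)$$
*such that $f(\xi)=e^{-\lambda\xi}\sin\omega\xi$ satisfies $Q_bf(\xi)=f(\xi-w)$.*

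*Put $D=\pi/\omega$. There is a nonincreasing $\varphi:\mathbb R\to[0,1]$, equal to $1$ on $(-\infty,0]$ and to $0$ on $[D,\infty)$, with the following property. If $\Psi_t(z)=\varphi(|z|-D-wt)$, $t\ge0$ and $\Psi_{t+1}(z)>0$, then*
$$Q_b\Psi_t(z)\ge\max\{(1-\omega^3)\Psi_{t+1}(z),\ c\omega e^{-\lambda D}\}.\tag{10}$$

*Proof.* The function $V(\zeta)=\Lambda_b(\zeta)/\zeta$ is analytic near $\lambda_b$, with $V'(\lambda_b)=0$ and $V''(\lambda_b)=\Lambda_b''(\lambda_b)/\lambda_b>0$. The function $\omega^{-1}\operatorname{Im}V(\lambda+i\omega)$ is smooth and even in $\omega$, and equals $V'(\lambda)$ at $\omega=0$. By the implicit function theorem, it vanishes at some $\lambda=\lambda_b+O(\omega^2)$, uniformly in $b$. Set $w=V(\lambda+i\omega)$. Taylor's formula gives its expansion. With $\zeta=\lambda+i\omega$ we have $Q_be^{-\zeta\xi}=e^{-\zeta(\xi-w)}$, and imaginary parts give the identity for $f$.

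Let $f_0=f\,\mathbb I_{[0,D]}$. Then $f_0\ge f$ on $[-D,2D]$. If $\xi-w\in[0,D]$, it follows that
$$Q_bf_0(\xi)\ge f(\xi-w)-b\sum_{|j|>D/2}\kappa(j)e^{\lambda|j|}\ge f_0(\xi-w)-e^{-cD^2}.$$
For other $\xi$ the final bound is trivial. Define
$$\varphi(\xi)=\sup_{h\ge0}f_0(\xi+h)/\max f_0,$$
and note that $c\omega\le\max f_0\le1$. Since $Q_b$ is positive and commutes with translations, $Q_b\varphi(\xi)\ge\varphi(\xi-w)-e^{-cD^2}$.

By symmetry we may take $z\ge0$. For $z'\ge-D$ we have $\Psi_t(z')=\varphi(z'-D-wt)$. Therefore
$$Q_b\Psi_t(z)\ge\Psi_{t+1}(z)-e^{-cD^2}.$$

The number $v^\star=\Lambda_{\beta^\star}'(\lambda^\star)$ is the mean of a nondegenerate law on the support of $\kappa$. Hence some $j_0>v^\star$ has $\kappa(j_0)>0$, and $j_0-w\ge c$. If $\Psi_{t+1}(z)>0$, then
$$Q_b\Psi_t(z)\ge b\kappa(j_0)\varphi\big(D-(j_0-w)\big)\ge c\omega e^{-\lambda D}.$$
The error $e^{-cD^2}$ is at most $\omega^3$ times this quantity, which proves (10). ∎

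In particular, fix $\vartheta\in(1/2,2)$ and take $\omega=\pi\lambda^\star/(\vartheta\log K)$ and $b=\beta^\star+O(\delta)$. Then
$$w=v^\star-\chi\Delta/\vartheta^2+O(\delta),\qquad e^{-\lambda D}=K^{-\vartheta+o(1)}.\tag{11}$$

### B.2 The epidemic

For $h\in\mathbb R$, let
$$\mathcal C(h)=\{(z,t):\ |z-z'|\le w_-(t-r)+h\text{ for some }r\le t\text{ and }z'\text{ with }u_{z',r}>0\},$$
where $0\le t\le T$. This is a union of cones, one for each community and time at which an infective is present.

**Proposition 10.** *Whp, $u_{0,0}\ge p_0/2$ and:*

*(a) $u_{z,t}=0$ whenever $|z|>w_+t+H$;*

*(b) $u_{z,t}\ge\delta$ on $\mathcal C(-2H)$.*

*Proof.* The bound on $u_{0,0}$ is the law of large numbers. Given the past, $Ku_{z,t+1}$ is a sum of independent Bernoulli variables, and $u_{z,t+1}$ has mean
$$\mu_{z,t+1}=su_{z,t}+(1-u_{z,t})A_{z,t+1}\le Q_{\beta^\star}u_t(z).$$

**Upper bound.** Use Lemma 9 and (11) with $b=\beta^\star$, and with $\vartheta>1$ so close to $1$ that $w\le w_+$. Let $B=1/\min_{[2R,3R]}f$, so that $1\le B\le K^{o(1)}$. Define $\psi$ to be $1$ on $(-\infty,3R]$, $1\wedge Bf$ on $(3R,D]$, and $0$ on $(D,\infty)$. Then $\psi\le Bf$ on $[2R,D]$.

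If $3R<\xi-w\le D-2R$, then $[\xi-R,\xi+R]\subset[2R,D]$ and $Bf(\xi-w)\ge K^{-3}$. The tail bound on $\kappa$ gives $Q_{\beta^\star}\psi(\xi)\le(1+1/K)Bf(\xi-w)$. Consequently,
$$1\wedge Q_{\beta^\star}\psi(\xi)\le(1+1/K)\psi(\xi-w)\qquad\text{whenever }\xi-w\le D-2R.$$

Let $\sigma$ be the first time $t$ at which there is an infective at some $z>wt+D-2R$. Induction on $t$ gives
$$\mathbb E[u_{z,t}\mathbb I(\sigma>t)]\le(1+1/K)^t\psi(z-wt)\le2\psi(z-wt).$$
For $\xi-w>D-2R$, we have
$$Q_{\beta^\star}\psi(\xi)\le CBe^{-\lambda(D-3R)}+K^{-3}=K^{-\vartheta+o(1)}.$$
Counting the expected number of infectives that first cross the boundary, we get
$$\mathbb P(\sigma\le T)\le2TK|\mathbb L|K^{-\vartheta+o(1)}\to0.$$
Since $D\le H$, this and its mirror image prove (a).

**Spread from an active community.** By the Chernoff bound, whp
$$u_{z,t}\ge(1-\delta)\mu_{z,t}\quad\text{whenever }\mu_{z,t}\ge(\log K)^8/K.\tag{12}$$
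By Assumption 2, $\mu_{z,t+1}$ is nondecreasing in every coordinate of $u_t$. By Assumption 3, there are $\rho_1>1$ and $c_2\in(0,p_0/2)$ such that, within $\mathbb L$,
$$\mu_{z,t+1}\ge\rho_1^2(u_{z,t}\wedge c_2),\qquad\mu_{z\pm1,t+1}\ge c\,u_{z,t}.\tag{13}$$
Call $z$ *active* at time $t$ if $u_{z,t}\ge c_2$. On the event (12), an active community stays active and activates its neighbours within a bounded number of steps.

Now use Lemma 9 and (11) with $b=\beta^\star-C\delta$ for a large $C$, and with $\vartheta<1$ so close to $1$ that $w\ge w_-$. Suppose that $z_0$ is active at time $r$. By a time $t_1=r+O(\log K)$, all communities within $2D$ of $z_0$ are active. We claim that
$$u_{z,t}\ge\delta\Psi_{t-t_1}(z-z_0),\qquad t_1\le t\le T.\tag{14}$$
The right side is supported in $\mathbb L$, by (a) and $L\ge(v^\star+1)T$. The claim holds at $t_1$. If it holds at $t$, monotonicity gives
$$\mu_{z,t+1}\ge(1-O(\delta))\,\delta\,Q_{\beta^\star}\Psi_{t-t_1}(z-z_0).$$
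Wherever $\Psi_{t+1-t_1}(z-z_0)>0$, this is at least $K^{-\vartheta+o(1)}$ by (10), so (12) applies. Since $\omega^3=O(\delta)$, inequalities (9) and (10) give (14) at time $t+1$.

**Every infective is close to an active community.** By (13) and the Chernoff bound,
$$\mathbb P\big(u_{z,t+1}<\rho_1(u_{z,t}\wedge c_2)\mid\text{past}\big)\le\exp\{-cK(u_{z,t}\wedge c_2)\}.$$
A community containing an infective is therefore active $\tau_0=\lceil\log K/\log\rho_1\rceil$ steps later with conditional probability at least
$$\prod_{j=0}^{\tau_0-1}\big(1-e^{-c(\rho_1^j\wedge c_2K)}\big)\ge c_3>0.$$

Let $\tau=\tau_0\lceil\log K\rceil$, and note that $R\tau\le H$. By the tail bound on $\kappa$, whp every infective at a time $t\in[T]$ is within distance $R$ of an infective at time $t-1$.

On this event, suppose that $u_{z',r}>0$. If $r\le\tau$, then $z'$ is within $H$ of community $0$, which is active. If $r>\tau$, the interval $[z'-H,z'+H]$ contains an infective at each of the times $r-\tau,r-\tau+\tau_0,\dots,r-\tau_0$. By successive conditioning, the probability that this happens while the interval contains no active community up to time $r$ is at most $(1-c_3)^{\log K}$.

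There are only $K^{o(1)}$ pairs $(z',r)$. So, whp, every infective at time $r$ is within $H$ of a community active at time $r$. Applying (14) from that community proves (b). ∎

### B.3 The filter

**Proposition 11.** *Whp, for all $q\in[1/K,1]$:*

*(a) for all $\beta$ in a fixed neighbourhood of $\beta^\star$, $m_{z,t}\ge c_0$ whenever $|z|\le(v(\beta)-C\delta)t-H$;*

*(b) for $\beta=\beta_1$, $m_{z,t}\le1/K$ outside $\mathcal C(H)$.*

*Proof.* (a) Apply Lemma 9 with $\omega=(\log K)^{-2}$ and $b=\beta-C\delta$, so that $w=v(\beta)-O(\delta)$. By (3), $m_{z,t}\ge c^t/K$ for $z\in\mathbb L$ with $|z|\le t$. By (8) with $R_0=0$, there is $t_0=O((\log K)^2)$ such that $m_{z,t}\ge c_0$ for all $|z|\le3D$ and $t\ge t_0$.

Put $J=J_K$, $h=\delta/(JM^J)$ and $F_t=h\Psi_{t-t_0}/(1+\bar\beta)$. These profiles are supported in $\mathbb L$ and are nondecreasing in $t$. By (9) and (10), for a large enough $C$ in the definition of $b$,
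$$F_{t+1}\le sF_t+(1-5\delta)\beta\kappa*F_t.$$
For $t\ge t_0+J$, iterate this $J$ times and use $s^JF_{t-J}\le\delta F_t$:
$$(1-\delta)F_t\le(1-5\delta)\sum_{j=0}^{J-1}s^j\beta\kappa*F_{t-1-j}.$$

We have $m_t\ge F_t$ for $t_0\le t<t_0+J$. Since $\beta\kappa*F_t\le h$, Lemma 8 extends this by induction:
$$m_t\ge(1-4\delta)\sum_{j=0}^{J-1}s^j\beta\kappa*F_{t-1-j}\ge F_t\quad\text{on }\mathbb L.$$
Hence $m_{z,t}\ge(\log K)^{-C}$ for $|z|\le w(t-t_0)$. Inequality (8) raises this to $c_0$ within $O(\log\log K)$ further steps.

(b) By Lemma 5 it suffices to take $q=1$. Condition on all the latent states, and let $\bar m_t$ be the conditional mean of $m_t$. The map $\varrho\mapsto p\varrho/(1-p+p\varrho)$ is concave, and $\varrho$ has mean $1$ under $g_0$. For a susceptible individual, the mean of $\pi_{n,t}$ given the earlier observations is thus at most $p_{n,t}$. For an infective it is at most $1$. Therefore
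$$\bar m_t\le Q_{\beta_1}\bar m_{t-1}+u_t.$$

With $\lambda=\lambda_{\beta_1}$, the functions $e^{\pm\lambda z}$ are eigenfunctions of $Q_{\beta_1}$ with eigenvalue $e^{\lambda w_-}$. On the event $u_{0,0}>0$, iteration gives
$$\bar m_{z,t}\le\sum_{r\le t}\ \sum_{z':\,u_{z',r}>0}e^{-\lambda(|z-z'|-w_-(t-r))}.$$
Outside $\mathcal C(H)$ this is at most $(T+1)|\mathbb L|e^{-\lambda H}$. Markov's inequality and a union bound complete the proof. ∎

### B.4 Behind the fronts

Define
$$\Phi_\beta(h)=\frac{1-e^{-\beta h}}{2-s-e^{-\beta h}},\qquad h\in[0,1].$$
This function is increasing and strictly concave, with $\Phi_\beta(0)=0$ and $\Phi_\beta(1)<1$. For $\beta$ near $\beta^\star$ we have $\Phi_\beta'(0)>1$. It therefore has a unique positive fixed point $u^\infty(\beta)$, which is smooth in $\beta$. Let $\mathcal B(z,t)=[z-H,z+H]\times[t-H,t]$.

**Proposition 12.** *Whp, for all $q$, all $\beta\le\beta^\star$ near $\beta^\star$, all $z$ and all $t\ge H$:*

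*(a) $u_{z,t}\vee m_{z,t}\le u^\infty(\beta^\star)+K^{-1/4}$;*

*(b) if $u\ge K^{-1/4}$ on $\mathcal B(z,t)$, then $u_{z,t}\ge u^\infty(\beta^\star)-K^{-1/4}$;*

*(c) if $u\wedge m\ge K^{-1/4}$ on $\mathcal B(z,t)$, then $m_{z,t}\ge u^\infty(\beta)-K^{-1/4}$.*

*Proof.* Under a constant force $a\le s$, the probability of being infective evolves by $p\mapsto a+(s-a)p$. After $J=\lceil\log K/(3\gamma)\rceil$ steps it is within $K^{-1/3}$ of $a/(1-s+a)$.

Let $W=[z-R,z+R]\times[t-J,t-1]$. Lemmas 5 and 7, together with the tail bound on $\kappa$, give
$$u_{z,t}\vee m_{z,t}\le\Phi_{\beta^\star}\big(\max_W(u\vee m)\big)+3K^{-1/3},$$
$$u_{z,t}\ge\Phi_{\beta^\star}\big(\min_Wu\big)-3K^{-1/3},\qquad u_{z,t}\wedge m_{z,t}\ge\Phi_\beta\big(\min_W(u\wedge m)\big)-3K^{-1/3}.$$

By concavity, $\Phi_\beta(h)-h\ge c\min\{h,u^\infty(\beta)-h\}$ below the fixed point, and $h-\Phi_\beta(h)\ge c(h-u^\infty(\beta))$ above it. Start the upper bound from $1$ and the lower bounds from $K^{-1/4}$. After $O(\log K)$ iterations they reach the stated levels. Each iteration uses $R$ sites and $J$ time steps, and $(R+J)\log K=o(H)$. ∎

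## C Proofs of the main results

### C.1 Proof of Theorem 1

Work on the intersection of the events above. All estimates are uniform in $q\in[1/K,1]$. Fix $\varepsilon>0$, write $v'=v'(\beta^\star)$ and $\beta^\circ=\beta^\star-c^\star\Delta$, and take $\iota<v'\varepsilon/2$. Then
$$\beta_1=\beta^\circ-(\iota/v'+o(1))\Delta.$$

**Step 1: the fit at $\beta_1$.** Write $a_z'$ for the force sequence at $(\beta_1,q)$. For a large constant $C_1$, let
$$\mathcal I=\mathcal C(-C_1H),\qquad\mathcal K=\{(z,t):t\in[T],\ |z|\le(w_--C_1\delta)t-C_1H\}.$$
Since $u_{0,0}>0$, we have $\mathcal K\subset\mathcal I$. By Proposition 10(a), $\mathcal C(H)\subset\{|z|\le w_+t+2H\}$. If $(z,t)\in\mathcal C(H)$, then $(z,t')\in\mathcal I$ whenever $t+(C_1+1)H/w_-\le t'\le T$. It follows that
$$|\mathcal K|\ge cT^2,\qquad|\mathcal C(H)\setminus\mathcal K|\le(2\iota+o(1))\Delta T^2,\qquad|\mathcal C(H)\setminus\mathcal I|\le CTH.\tag{15}$$

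Outside $\mathcal C(H)$ we have $u_{z,t}=0$ and $m_{z,t}\le1/K$. By (2), (5) and Lemma 7,
$$d_{z,t}(\beta_1,q)+E_{A_z}p_t^{a_z'}\le CK^{-1/3}\quad\text{outside }\mathcal C(H).\tag{16}$$

Let $a^\star=1-e^{-\beta^\star u^\infty(\beta^\star)}>0$, and take $(z,t)\in\mathcal I$. If $C_1$ is large enough, Propositions 10(b) and 12(a,b) apply throughout $\mathcal B(z,t)$. For $t-H<r\le t$ they give
$$|A_{z,r}-a^\star|\le CK^{-1/4},\qquad a_{z,r}'\le a^\star+CK^{-1/4}.$$
Lemmas 5 and 6 then yield, for all observations,
$$p_t^{a_z'}\le p_t^{a_z'\vee A_z}\le p_t^{A_z}+CK^{-1/4}\quad\text{on }\mathcal I.\tag{17}$$

On $\mathcal K$, Propositions 11(a) and 12(c) also give $a_{z,r}'\ge a^\star-C\Delta$ over the same window. By Lemma 6 and (4), $d_{z,t}(\beta_1,q)\le C\Delta^2$ there. Since $d_{z,t}$ is bounded, (15) and (16) imply
$$\mathcal D(\beta_1,q)\le(C\iota+o(1))\Delta T^2.\tag{18}$$

**Step 2: larger rates.** Let $\beta\ge\beta_2=\beta^\circ+\varepsilon\Delta$. By Lemma 5 and Propositions 10(a) and 11(a), we have $u_{z,t}=0$ and $m_{z,t}\ge c_0$ whenever
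$$w_+t+H<|z|\le(v(\beta_2)-C\delta)t-H.$$
There are $(v'\varepsilon-\iota+o(1))\Delta T^2$ such pairs, and by (5) each contributes at least $c_1$ to $\mathcal D(\beta,q)$. Choose $\iota$ small in terms of $\varepsilon$. Then (18) gives
$$\mathcal D(\beta,q)-\mathcal D(\beta_1,q)\ge c\varepsilon\Delta T^2.\tag{19}$$

**Step 3: smaller rates.** Let $\beta\le\beta^\circ-\varepsilon\Delta$, with force sequences $a_z$. Then $\beta_1-\beta\ge\varepsilon\Delta/3$ and $a_z\le a_z'$. Abbreviate $p=p_t^{a_z}$, $p'=p_t^{a_z'}$ and $p^\star=p_t^{A_z}$, so that $p\le p'$. Taylor's formula at $p'$ and (4) give
$$k(p^\star,p)-k(p^\star,p')\ge c(p'-p)^2-C(p'-p^\star)_+.\tag{20}$$

By (15)–(17) and the condition $T/(\log K)^7\to\infty$,
$$\sum_{z,t}E_{A_z}(p'-p^\star)_+\le C|\mathbb L|TK^{-1/4}+CTH=o(\Delta^2T^2).$$

On $\mathcal K$, the value $\eta=(\kappa*m_{t-1})(z)$ computed at $\beta_1$ is at least $\kappa(0)c_0$. By Lemma 5 and (2),
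$$p'-p\ge(a_{z,t}'-a_{z,t})\big(1-\pi_{t-1}^{a_z'}\big)\ge c\big(e^{-\beta\eta}-e^{-\beta_1\eta}\big)\ge c\varepsilon\Delta.$$
Taking expectations in (20) and summing, we obtain
$$\mathcal D(\beta,q)-\mathcal D(\beta_1,q)\ge c\varepsilon^2\Delta^2T^2.\tag{21}$$

**Conclusion.** The right sides of (19) and (21) diverge, while the error in Lemma 7 tends to zero. Hence, whp, $\ell(\beta,q)<\ell(\beta_1,q)$ for every $q$ and every $\beta$ with $|\beta-\beta^\circ|\ge\varepsilon\Delta$. Thus $|\hat\beta-\beta^\circ|<\varepsilon\Delta$ whp. Since $\varepsilon$ is arbitrary and $\log N\sim\log K$, the theorem follows. ∎

### C.2 Proof of Corollary 2

In this proof $s,g_0,g_1$ and $Q_\beta$ keep their true values. Consider candidates $\theta=(\beta,\tilde s,\tilde g_0,\tilde g_1)$ with $\|\theta-\theta^\star\|\le\nu\Delta$, where $\nu$ is a small constant.

The functions in the proof of Lemma 7 are also $e^{CT}$-Lipschitz in $\theta$. Adding $\theta$ to the grid proves that lemma uniformly over these candidates, with the same $\mathcal E$. The term $d_{z,t}$ becomes the expected relative entropy between the true and candidate predictive laws. It is nonnegative. By Pinsker's inequality, it is at least a positive constant when $u_{z,t}=0$ and $m_{z,t}$ is bounded below by a positive constant.

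The candidate filters are monotone, because $1-e^{-\beta^\star}<s$. Each of $\beta$, $\tilde s$ and $\tilde g_1/\tilde g_0$ is at least $1-C\nu\Delta$ times its true value. On the event (7), the proof of Lemma 8 therefore gives (6) with three changes: $(s,\beta)$ becomes $(1-C\nu\Delta)(s,\beta^\star)$, $M$ becomes $2M$, and the cap in the minimum becomes $h/2$. By (9),
$$(1-C\nu\Delta)Q_{\beta^\star}\ge Q_{\beta^\star-C'\nu\Delta}$$
on nonnegative functions.

The proof of Proposition 11(a) uses the filter only through (3) and (6). For small $\nu$ it now gives $m_{z,t}\ge c$ whenever $|z|\le(v^\star-\chi\Delta/2)t-H$. Since $\iota<\chi/4$, Proposition 10(a) shows that at least $(\chi/4-o(1))\Delta T^2$ of these pairs have $u_{z,t}=0$. Thus $\mathcal D(\theta,q)\ge c\Delta T^2$.

For small $\iota$, this exceeds the bound (18) by a diverging amount. So, whp, no such $\theta$ is a maximizer. ∎

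### C.3 Proof of Theorem 3

Choose $b'\in(1/(\alpha-2),b)$. Let $r_t$ be the largest $|z|$ at which there has been an infective by time $t$, with $r_0=0$. Given the past, the expected number of infections at time $t+1$ with $|z|>r_t+K^{b'}$ is at most
$$2K\bar\beta\sum_{j>K^{b'}}j\kappa(j)\le CK^{1-b'(\alpha-2)}.$$
The exponent is negative and $T\le K^{o(1)}$. So, whp, $r_T\le TK^{b'}=o(L)$. At $\beta=0$ the filter vanishes outside community $0$, and (5) gives $\mathcal D(0,q)=o(LT)$, uniformly in $q$.

Now take $\beta=(1+\varepsilon)(1-s)$, which we may assume is at most $\bar\beta$, and $q=1/K$. Since $s+\beta>1$, inequality (8) holds for some fixed $R_0$. By (3) and the lower bound on $\kappa$, we have $m_{z,t}\ge K^{-C}$ for all $z\in\mathbb L$ and $1\le t\le J_0$. Induction using (8) gives
$$m_{z,t}\ge\min\{c_0,\ K^{-C}\rho^{\lfloor(t-1)/J_0\rfloor}\},\qquad|z|\le L-R_0t.$$

Because $T/\log K\to\infty$ and $T=o(L)$, all but a vanishing fraction of the pairs $(z,t)$ have $m_{z,t}\ge c_0$ and $u_{z,t}=0$. By Lemma 5, the same is true for all larger $\beta$ and $q$. For all these values, (5) gives $\mathcal D(\beta,q)\ge cLT$. Lemma 7 then shows that, whp, $\ell(\beta,q)<\ell(0,q)$ for all of them. ∎

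### C.4 Proof of Proposition 4

Since $g_0\ne g_1$, some function $h$ has mean $0$ under $g_0$ and mean $1$ under $g_1$. Let $\hat u_{z,t}$ be the average of $h(y_{n,t})$ over community $z$, and zero for $z\notin\mathbb L$. Given the states, the errors $\hat u_{z,t}-u_{z,t}$ are independent and centred, with variances $O(1/K)$. Hence $\hat u_{0,1}$, $\hat u_{0,2}$ and $(\kappa*\hat u_1)(0)$ all have errors $O_{\mathbb P}(K^{-1/2})$. Moreover,
$$u_{0,2}=su_{0,1}+(1-u_{0,1})\big(1-e^{-\beta^\star(\kappa*u_1)(0)}\big)+O_{\mathbb P}(K^{-1/2}).$$

Whp, $u_{0,1}$ is bounded away from $0$ and $1$. Also $(\kappa*u_1)(0)\ge\kappa(0)u_{0,1}$ and $A_{0,2}\le s<1$. Define
$$\tilde\beta=-\frac1{(\kappa*\hat u_1)(0)}\log\Big(1-\frac{\hat u_{0,2}-s\hat u_{0,1}}{1-\hat u_{0,1}}\Big),$$
setting it to zero when the expression is undefined. The formula has bounded derivatives in a neighbourhood of the relevant values, so $\tilde\beta-\beta^\star=O_{\mathbb P}(K^{-1/2})$. ∎
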